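# Latency versus Accuracy in Fair Tournaments with Normal Scores and Normal Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forum that ranks posts by pairwise comparisons would like to spend about one comparison per post, keep reviewing each post until it loses, and finish with each post quickly. We ask how well it can then locate its best post. We study a static collection of $n\to\infty$ items with independent standard normal scores and normal comparison noise of fixed variance $\sigma^2$. Accuracy is the mean reciprocal rank (MRR) of the best item.

The balanced tournament has MRR $\exp(-\Theta(\sqrt{\ln n}))$. With $n-1$ comparisons in total and at most $D$ for any one item, where $2\log_2 n\le D\le n^{o(1)}$, the optimal MRR is $\exp(-(1+o(1))\kappa/e)$, with $\kappa=\sigma\sqrt{\ln n/\ln(D/\sqrt{2\ln n})}$. For $D=n^{\beta+o(1)}$ with $\beta>0$, the optimum converges to an explicit constant, which stops improving at $\beta=\sigma^2/(1+\sigma^2)^2\le 1/4$. The upper bounds cover all adaptive mechanisms, and fixed brackets match them. We also quantify the benefit of extra comparisons in both regimes.

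**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Ranking mechanisms, knockout tournaments, latency, Thurstone model

## 1. INTRODUCTION

Das Sarma, Das Sarma, Gollapudi and Panigrahy [7] proposed ranking forum posts by asking each author to compare two earlier posts. They named four goals for such a system: accuracy, low review bandwidth, low latency and fairness. Their mechanism is a knockout tournament between items of similar standing, and they evaluate comparison-based ranking by its MRR. They left the tournament unanalyzed and proved their guarantee for a different algorithm, in which an item may lose many times.

We ask how the four goals constrain each other. Fairness and a budget of $n-1$ comparisons force single elimination, but they leave the schedule free. *If some items may be reviewed for longer, at the same total cost, how much more accurate can the ranking be?*

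In the normal model of [7], the gain is large. The scarce resource is losses, since each item has only one. The best items have almost equal scores, and a match between two of them uses up a loss on what is nearly a coin flip. Against a much weaker opponent, their chances of losing are small, but the *ratio* of these chances is sensitive to their scores. Long streaks against weak opponents therefore separate the top items. The permitted latency determines how weak these opponents can be.

### Contributions and Outline

Our results are asymptotic and concern normal scores and normal noise with $\sigma>0$ fixed.

1. The balanced tournament has MRR $\exp(-\Theta(\sqrt{\ln n}))$, even with the best rule for turning its results into a ranking (Theorem 5.1).
2. For subpolynomial latency of at least $2\log_2 n$, we find the leading constant in the exponent of the optimal MRR, including its dependence on a surplus of comparisons (Theorem 5.2).
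3. For polynomial latency and no surplus, we find the optimal limiting distribution of the best item's position (Theorem 5.3). For every $\sigma>0$, the limiting probability of listing it first is below a universal constant, approximately $0.555$.
4. For polynomial latency, any surplus tending to infinity raises the optimal MRR to 1 (Theorem 5.4).

Sections 2–4 set up the problem. Section 5 states the results and Section 6 proves them. Section 7 discusses earlier work, and Section 8 concludes.

## 2. A TAXONOMY OF TOURNAMENTS

A *mechanism* repeatedly chooses a pair of items and observes the winner. It may use randomness and all earlier outcomes. At the end it lists all the items, in any order it likes. The item listed first need not be unbeaten.

In a *single-elimination* mechanism, a loser is never compared again. A *fixed bracket* is a single-elimination mechanism whose tree of matches is chosen in advance. We build on two brackets.

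1. **Block.** A balanced knockout tournament on $2^k$ items. Its winner is its *champion*.
2. **Ladder.** The entrants stand in a line. The first two are compared, and each later entrant meets the winner of the preceding comparison.

## 3. DESIRABLE PROPERTIES

We use the following versions of the four goals of [7]. Properties 2–4 must hold for every sequence of outcomes.

1. **Accuracy.** If $R$ is the position of the best item in the output, then $\mathrm{MRR}=\mathbb E[1/R]$.
2. **Fairness.** At the end, at most one item has never lost.
3. **Bandwidth.** The mechanism has *surplus* $B$ if it makes at most $n-1+B$ comparisons.
4. **Latency.** The mechanism has *latency* $D$ if no item takes part in more than $D$ comparisons. Our constructions satisfy the stronger condition of finishing in $D$ parallel rounds.

In a fair mechanism, at most $B$ items lose more than once. Every outcome will have positive probability, so $B=0$ forces single elimination. We write $\mathrm{MRR}^*(D,B)$ for the supremum of the MRR over fair mechanisms with latency $D$ and surplus $B$.

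## 4. PRELIMINARIES

### 4.1 Probability Model

The scores $X_1,\dots,X_n$ are independent standard normals, hidden from the mechanism. Write $\phi$ and $\Phi$ for their density and distribution function, and $\bar\Phi=1-\Phi$. Given the scores, comparisons are independent, and score $x$ beats score $y$ with probability
$$f(x-y),\qquad f(u)=\Phi(u/\sigma).$$
The mechanism knows $\sigma$. Put $\bar f=1-f$ and $L=\sqrt{2\ln n}$. Constants may depend on $\sigma$, and $Z$ denotes an independent standard normal.

Define $t_s$ by $n\bar\Phi(t_s)=s$, and say that an item with score $t_s$ has *level* $s$. Levels are independent and uniform on $(0,n)$. The hazard rate $r=\phi/\bar\Phi$ is increasing, and
$$z\le r(z)\le z+1\qquad(z\ge0).\tag{1}$$
For scores $x=t_s$ within distance 2 of $L$, this gives $d\ln s/dx=-(1+o(1))L$. Also $t_s=L+o(1)$ whenever $|\ln s|=o(L)$.

### 4.2 The Limiting Rank

Let $\xi_1<\xi_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, the limit of the smallest levels. Let $E_1,E_2,\dots$ be independent unit exponentials. For $\theta>0$ define
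$$R_\theta=\#\{i:\ E_i\xi_i^{-\theta}\ge E_1\xi_1^{-\theta}\},\qquad g_\theta(u)=\int_1^\infty e^{-us^\theta}ds.$$
Given $\xi_1$ and $E_1=u$, the variable $R_\theta-1$ is Poisson with mean $\xi_1g_\theta(u)$. Averaging over $\xi_1$ makes it geometric, so
$$\Pr(R_\theta>j)=\int_0^\infty e^{-u}\Big(\frac{g_\theta(u)}{1+g_\theta(u)}\Big)^jdu,\qquad \mathbb E\frac1{R_\theta}=\int_0^\infty e^{-u}\,\frac{\ln(1+g_\theta(u))}{g_\theta(u)}\,du.$$
For $j\ge1$, $\Pr(R_\theta\le j)$ is continuous and strictly increasing in $\theta$.

## 5. SCHEDULING ITEMS FOR REVIEW

### 5.1 The balanced tournament

We begin with a negative result for the static tournament of [7].

**THEOREM 5.1.** *There are constants $c,C>0$ such that the following holds for large $n=2^k$. Every ranking computed from the balanced tournament has $\mathrm{MRR}\le e^{-c\sqrt{\ln n}}$. Listing the champion first gives $\mathrm{MRR}\ge e^{-C\sqrt{\ln n}}$.* □

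### 5.2 The ladder mechanism

Our mechanism inserts ladders partway up the balanced tournament.

1. **Blocks.** Split the items into blocks of size $m=2^k$, with at most one shorter block, and play them.
2. **Ladders.** Arrange the champions of the full blocks into ladders of $T$ entrants, leaving out fewer than $T$, and play them. List all items in decreasing order of their number of ladder wins.
3. **Playoff (optional).** This step uses $JP$ champions held in reserve from step 2. Promote up to $J$ items from the top of the list. Each meets $P$ reserve champions of its own and is withdrawn at its $Q$-th playoff loss. List the promoted items first, in increasing order of playoff losses.
4. **Closing.** The unbeaten items play a balanced tournament. This ensures fairness and does not affect the list.

The mechanism takes at most $\lceil\log_2n\rceil+T+P$ rounds. Without the playoff it is a fixed bracket. With the playoff its surplus is at most $JQ+1$.

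### 5.3 Subpolynomial latency

**THEOREM 5.2.** *Suppose that $D\ge2\log_2n$ and $\ln D=o(\ln n)$, and put*
$$\kappa=\sigma\sqrt{\frac{\ln n}{\ln(D/L)}}.$$
*If $\ln(1+B)=(b+o(1))\kappa$ for a fixed $b\ge0$, then*
$$\mathrm{MRR}^*(D,B)=\exp\big(-(1+o(1))\,e^{-1-b}\kappa\big).$$
*The ladder mechanism attains this. When $b=0$ it needs no playoff.* □

Doubling the number of rounds of the balanced tournament therefore reduces $\ln(1/\mathrm{MRR})$ by a factor of order $\sqrt{\ln\ln n}$, at no extra cost in comparisons. A surplus of $e^{o(\kappa)}$ does not change the leading constant.

### 5.4 Polynomial latency

**THEOREM 5.3.** *Suppose that $B=0$ and $D=n^{\beta+o(1)}$ for a fixed $\beta>0$, and put*
$$\theta=\min\Big\{\frac{\sqrt\beta}{\sigma},\ \frac1{1+\sigma^2}\Big\}.$$
*Every sequence of fair mechanisms with these parameters satisfies $\limsup_n\Pr(R\le j)\le\Pr(R_\theta\le j)$ for all $j$. The ladder mechanism without a playoff achieves $R\to R_\theta$ in distribution. In particular, $\mathrm{MRR}^*(D,0)\to\mathbb E[1/R_\theta]$.* □

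The first term in $\theta$ comes from latency: opponents who are too weak never win within $D$ matches. The second comes from single elimination. An unbeaten record is never evidence of weakness, so the mechanism cannot select reliably weak opponents. The two terms meet at $\beta=\sigma^2/(1+\sigma^2)^2\le1/4$.

The case $D=n-1$ places no restriction on latency. Since $\theta<1$, every sequence of single-elimination mechanisms satisfies
$$\limsup_n\Pr(R=1)<\Pr(R_1=1)=\int_0^\infty\frac{u\,du}{1+ue^u}\approx0.555,$$
however small the fixed $\sigma>0$ is. For $\sigma=1$ the optimal limit is approximately $0.34$. A few extra comparisons remove this ceiling.

**THEOREM 5.4.** *If $D=n^{\beta+o(1)}$ for a fixed $\beta>0$ and $B\to\infty$, however slowly, then $\mathrm{MRR}^*(D,B)\to1$.* □

## 6. PROOFS

### 6.1 Champions as opponents

Let $Y_l$ be the score of the champion of a block of size $2^l$, and let $p_l$ be its density. An item with score $x$ loses to this champion with probability $q_l(x)=\mathbb E\bar f(x-Y_l)$. We have $p_{l+1}=2(1-q_l)p_l$, so
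$$p_k=2^k\phi\prod_{l<k}(1-q_l).\tag{2}$$
Since $1-q_l$ is an increasing function, $Y_{l+1}$ stochastically dominates $Y_l$. Thus $q_l\le q_{l+1}$. Put $a_k=\sqrt{2k\ln2}$.

**LEMMA 6.1.** *For all real $u$ and $v$,*
$$\sum_{l<k}\Pr(Y_l>a_k-u)\le2+2a_ku_+,\qquad \sum_{l<k}q_l(a_k+v)\le2+2a_k\,\mathbb E(\sigma Z-v)_+.$$

*Proof.* Write $a=a_k$. For the first bound we may assume $u\ge0$. If $u>a$, then $k\le2au$. Otherwise
$$\Pr(Y_l>a-u)\le2^le^{-(a-u)^2/2}\le2^{l-k}e^{au}.$$
Bound the terms with $k-l\le au/\ln2$ by 1. The other terms sum to at most 2. For the second bound, take $u=\sigma Z-v$ and average. □

**LEMMA 6.2.** *Write $q=q_k$ and $a=a_k$. As $v\to\infty$, uniformly over $k$ with $v\le\sigma^2a$,*
$$\ln q(a+v)=-\frac{v^2}{2\sigma^2}+O(v),\qquad -\frac{q'(a+v)}{q(a+v)}=(1+o(1))\frac v{\sigma^2}.$$

*Proof.* Let $d=4+8\sigma$ and $x=a-d$. We first show that $q(x)>1/4$ for large $k$.

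Suppose not. Then $q_l(x)\le1/4$ for all $l\le k$. Let $k'$ be the largest index with $a_{k'}\le x$, so that $k-k'\le ad/\ln2+1$. Lemma 6.1, applied to $k'$ with $v=0$, gives
$$\sum_{l<k}q_l(x)\le\frac{ad}{4\ln2}+\sigma a+3.$$
Integrate (2) over $[x,x+1]$ and use $1-z\ge e^{-2z}$ for $0\le z\le1/2$:
$$1\ge2^k\phi(x+1)\exp\Big(-2\sum_{l<k}q_l(x)\Big)\ge\exp\Big(a\Big[d-1-\frac d{2\ln2}-2\sigma\Big]-O(1)\Big).$$
The bracket is positive, which is a contradiction for large $k$.

Choose a constant $d'$ with $\bar f(d'-d)\le1/8$. Then $\Pr(Y_k\ge a-d')\ge1/8$, and so
$$q(a+v)\ge\tfrac18\bar f(v+d')=e^{-v^2/2\sigma^2-O(v)}.\tag{3}$$
Next, $2^k\phi(a+z)=e^{-az}\phi(z)$, and Chernoff's bound gives $\bar f(v-z)\le e^{-v^2/2\sigma^2+vz/\sigma^2}$. Since $v\le\sigma^2a$, for $w\ge0$ we obtain
$$\mathbb E\big[\bar f(a+v-Y_k);\,Y_k>a+w\big]\le e^{-v^2/2\sigma^2}\,\bar\Phi(w).\tag{4}$$
The event $Y_k\le a$ contributes at most $\bar f(v)$ to $q(a+v)$. Together with (3), and (4) at $w=0$, this proves the first assertion.

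For the second, write
$$-q'(a+v)=\sigma^{-1}\,\mathbb E\Big[\bar f(a+v-Y_k)\,r\Big(\frac{a+v-Y_k}\sigma\Big)\Big]$$
and take $w=v^{2/3}$. Evaluate $q$ and $q'$ at $a+v$. By (3), (4) and the monotonicity of $r$, the event $Y_k>a+w$ contributes $o(q)$ to $q$ and $o(vq)$ to $-q'$. The event $Y_k<a-w$ contributes at most $\bar f(v+w)$ and $f'(v+w)$ respectively, and both are $o(q)$ by (3). On the remaining event, the factor $\sigma^{-1}r$ equals $(1+o(1))v/\sigma^2$ by (1). □

### 6.2 An upper bound for all fair mechanisms

A mechanism that often selects an item of score $x$ must sometimes select items of score $x-\delta$, and these are far more numerous. We now make this quantitative.

Put $\psi=-\ln f$, and let $\lambda>1$ and $\delta>0$. Consider the run in which item $i$ is declared the winner of all its comparisons. Let $y_1,\dots,y_M$ be the scores of its opponents in that run. They are independent of $X_i$, and $M\le D$. Define
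$$\Lambda_i(x)=\sum_{l\le M}\big(\psi(x-\delta-y_l)-\lambda\psi(x-y_l)\big)_+.$$

**LEMMA 6.3.** *Consider a fair mechanism with surplus $B$, and let $1\le K<n$. Suppose that $\mathbb E\,e^{\Lambda_i(x)/(\lambda-1)}\le e^{\Lambda/(\lambda-1)}$ for all $i$ and all $x\ge t_K$. Then*
$$\mathrm{MRR}\le e^{-K}+C_\lambda K\Big[(1+B)\,e^{\Lambda+\delta^2/2-\delta t_K}\Big]^{1/\lambda}.$$

*Proof.* Fix $j$. Let $F_i$ be the event that $i$ is listed among the first $j$ items or loses at least twice. At most $j+B$ of these events occur.

Condition on the other scores, the mechanism's randomness, and a table of outcomes for all potential comparisons not involving $i$. Write $\Pr_x$ for the resulting law when $X_i=x$. Let $\nu$ be the index, among $i$'s comparisons, of its first loss, with $\nu=M+1$ if it never loses. Put
$$S_l(x)=\Pr\nolimits_x(\nu\ge l)=\prod_{l'<l}f(x-y_{l'}),\qquad \eta_l(x)=\Pr\nolimits_x(F_i,\ \nu=l\mid\nu\ge l).$$

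Each $\eta_l$ is nonincreasing in $x$. Indeed, $\eta_{M+1}$ is constant. For $l\le M$, consider the run in which $i$ loses its $l$-th comparison and no other. If that run lists $i$ among the first $j$, then $\eta_l(x)=\bar f(x-y_l)$. Otherwise $\eta_l(x)$ is $\bar f(x-y_l)$ times the probability of losing to at least one of the later opponents in that run.

By the definition of $\Lambda_i$, we have $S_l(x-\delta)\ge e^{-\Lambda_i(x)}S_l(x)^\lambda$. Therefore
$$\Pr\nolimits_{x-\delta}(F_i)\ge e^{-\Lambda_i(x)}\sum_l\eta_l(x)S_l(x)^\lambda=e^{-\Lambda_i(x)}\,\mathbb E_x\big[1_{F_i}S_\nu(x)^{\lambda-1}\big].$$
Since $\Pr_x(S_\nu(x)\le z)\le z$ for all $z\ge0$, the last expectation is at least $(\Pr_x(F_i)/2)^\lambda$.

Now remove the conditioning, and put $\pi_i(x)=\Pr(F_i\mid X_i=x)$. Hölder's inequality gives
$$\pi_i(x)\le2e^{\Lambda/\lambda}\pi_i(x-\delta)^{1/\lambda}\qquad(x\ge t_K).$$
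For such $x$ we have $\phi(x)\le e^{\delta^2/2-\delta t_K}\phi(x-\delta)$. Also $\sum_i\int\pi_i\phi\le j+B$ and $\sum_i\int_{t_K}^\infty\phi=K$. A second application of Hölder's inequality yields
$$\Pr(R\le j)\le e^{-K}+\sum_i\int_{t_K}^\infty\pi_i\phi\le e^{-K}+2K\Big[(j+B)e^{\Lambda+\delta^2/2-\delta t_K}\Big]^{1/\lambda}.$$
Finally use $j+B\le j(1+B)$ and
$$\mathrm{MRR}=\sum_{j\ge1}\frac{\Pr(R\le j)}{j(j+1)}.\tag{5}$$
The resulting series converges because $\lambda>1$. □

To choose $\delta$, let $H(u_0)=\sup_{u\le u_0}(-\psi'(u)/\psi(u))$. This ratio is continuous, tends to 0 as $u\to-\infty$, and is asymptotic to $u/\sigma^2$ as $u\to\infty$. Hence $H(u_0)\sim u_0/\sigma^2$. With $\delta=\ln\lambda/H(u_0)$,
$$\big(\psi(u-\delta)-\lambda\psi(u)\big)_+\le\psi(u-\delta)1_{u>u_0}\le\lambda\psi(u_0).\tag{6}$$

### 6.3 Proof of Theorem 5.1

Here $a_k=L$. The opponents of an item that keeps winning are independent, with scores distributed as $Y_0,\dots,Y_{k-1}$.

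For the upper bound take $\lambda=2$, $K=L$, and a large constant $u_0$, so that $\delta=\ln2/H(u_0)\le1$. Put $\chi(u)=\psi(\max(u,u_0)-1)\le1$. For $x\ge t_K\ge L-1$, (6) gives $\Lambda_i(x)\le\sum_l\chi(L-1-Y_l)$. By independence, the inequality $e^z\le1+2z$ on $[0,1]$, and Lemma 6.1,
$$\ln\mathbb Ee^{\Lambda_i(x)}\le2\sum_l\mathbb E\chi(L-1-Y_l)\le2\int_{u_0}^\infty|\psi'(u-1)|\,\big(2+2L(u+1)\big)\,du.$$
The function $|\psi'|$ has a Gaussian tail, while $\delta$ is of order $1/u_0$. So the right side is at most $\delta L/2$ for a suitable constant $u_0$. Lemma 6.3 gives $\mathrm{MRR}\le e^{-\Omega(L)}$.

For the lower bound, the same integration gives $\mathbb E\sum_l\psi((L-Y_l)_+)\le C'L$. With probability at least $1/2$, this sum is at most $4C'L$ and all scores other than $X_i$ are below $L$. If also $X_i>L$, then $i$ is best, and it wins the tournament with probability at least $e^{-4C'L}$. Summing over $i$ gives $\Pr(R=1)\ge\frac12n\bar\Phi(L)e^{-4C'L}=e^{-O(L)}$. □

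### 6.4 Proof of Theorem 5.2

Put $h=\sqrt{2\ln(D/L)}/\sigma$, so that $\kappa=L/h$. Both $h$ and $\kappa$ tend to infinity.

**Upper bound.** Take $\lambda=e^{1+b}$, $K=\kappa$, $u_0=\sigma^2h+1$ and $\delta=\ln\lambda/H(u_0)$. Then
$$\psi(u_0)\le2\bar f(u_0)\le e^{-u_0^2/2\sigma^2}\le(L/D)e^{-h}.$$
By (6), we always have $\Lambda_i(x)\le\lambda Le^{-h}=o(\kappa)$. Also $\delta\to0$ and $\delta t_K=(1+b+o(1))\kappa$. Lemma 6.3 gives $\mathrm{MRR}\le\exp(-(1+o(1))\kappa/\lambda)$.

**Parameters of the mechanism.** Fix $\epsilon\in(0,1)$, with $\epsilon<b$ if $b>0$, and put $c=(1+\epsilon)e^{-1-b}$. Take the largest $k$ with $a_k\le t_1-\sigma^2h+\sqrt h$. Then $t_1-a_k=\sigma^2h-\sqrt h+o(1)$. Write $q=q_k$ and $q_*=q(t_1)$. By Lemma 6.2, $q_*\to0$ and
$$q_*=\frac LD\,e^{h^{3/2}+O(h)},\qquad -\frac{q'}q=(1+o(1))h\quad\text{on }[t_1-1,t_1].\tag{7}$$

Let $W=\lceil c\kappa/q_*\rceil$ and $T=2W+2$. Call an item a *finalist* if it has more than $W$ ladder wins. Each ladder has at most one finalist. If $b>0$, promote the finalists, up to $J$ of them, to a playoff with
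$$J=\lceil e^{(b-\epsilon/2)\kappa}\rceil,\qquad P=\lceil A\kappa/q_*\rceil,\qquad Q=\lceil(1+\epsilon/4)A\kappa\rceil,$$
where $A=A(\epsilon,b)$ is a large constant.

By (7), $T+P=o(D)$. When $b>0$, we have $JQ+1\le B$ for large $n$. Moreover $\ln(n/m)\sim\sigma^2hL$, whereas $\ln T$ and $\ln(JP)$ are $O(h^2+\kappa)=o(hL)$. Thus the reserve and the leftover blocks contain $o(n)$ items.

**The number of finalists.** After its first ladder comparison, an entrant meets independent champions. An entrant with score $x$ therefore becomes a finalist with probability at most $e^{-Wq(x)}$. We distinguish three ranges of scores.

* Scores above $t_1$ contribute at most 1 to the expected number of finalists.
* Scores below $t_1-1$ contribute at most $(n/m)\exp(-c\kappa e^{h/2})$, by (7). This is $o(1)$, since $\ln(n/m)=O(\kappa h^2)$.
* In between, (7) gives $q(t_s)\ge q_*s^{1/\kappa'}$ for some $\kappa'\sim\kappa$. By Stirling's formula, these scores contribute at most
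$$\int_0^\infty e^{-c\kappa s^{1/\kappa'}}ds=\frac{\Gamma(1+\kappa')}{(c\kappa)^{\kappa'}}=e^{(b-\ln(1+\epsilon)+o(1))\kappa}.$$

**The best item becomes a finalist.** Let $G_i$ be the event that $i$ is the only item with score above $t_1$. Consider the items whose block feeds the first half of a ladder. Their events $G_i$ are disjoint and have total probability $1/(2e)+o(1)$.

Given $G_i$, the other scores are independent normals truncated at $t_1$. Truncation multiplies the probability of an event within one block by at most $(1-1/n)^{-m}=1+o(1)$. Also, $i$ wins each comparison with probability at least $1/2$. By considering its block, its first ladder comparison and its next $W$ comparisons, we get
$$\Pr(i\text{ is a finalist}\mid G_i)\ge\exp\Big(-3\sum_{l<k}q_l(t_1)\Big)\cdot\frac12\cdot\big(1-(1+o(1))q_*\big)^W.$$
By Lemma 6.1 the sum is at most $2+Le^{-\Omega(h^2)}=o(\kappa)$. So this probability is at least $e^{-(c+o(1))\kappa}$.

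**Its position.** Condition on $G_i$ and on $i$ being a finalist. Given $G_i$, the latter event is independent of the other ladders, their blocks and the reserve. Truncation multiplies expected counts there by at most $e$.

If $b=0$, the expected number of other finalists is $O(1)$. By Markov's inequality, $R\le1+e^{2\epsilon\kappa}$ with probability $1-o(1)$.

Suppose $b>0$. Since $\ln(1+\epsilon)>\epsilon/2$, Markov's inequality shows that all finalists are promoted with probability $1-o(1)$. The score $t_1-\epsilon/h$ has level $e^{(\epsilon+o(1))\kappa}$. Hence, with probability $1-o(1)$, at most $e^{2\epsilon\kappa}$ other finalists have a higher score than this.

The reserve has $o(n)$ items, so ignoring its truncation costs $o(1)$ in total variation. A finalist with score $x$ then avoids withdrawal exactly when a $\mathrm{Bin}(P,q(x))$ variable is below $Q$.

* For item $i$ the mean is at most $A\kappa+1$, so $i$ avoids withdrawal with probability $1-o(1)$.
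* For $x\le t_1-\epsilon/h$ the mean is at least $(1+\epsilon/2)A\kappa$, by (7). For large $A$, Chernoff's bound makes the chance of avoiding withdrawal at most $e^{-(b+1)\kappa}=o(1/J)$.

So again $R\le1+e^{2\epsilon\kappa}$ with probability $1-o(1)$.

In both cases $\mathrm{MRR}\ge e^{-(c+2\epsilon+o(1))\kappa}$. Letting $\epsilon\to0$ slowly completes the proof. □

### 6.5 Proof of Theorem 5.3

Put $\rho=1/(1+\sigma^2)$. Fix $K\ge1$, write $t=t_K$, and call an item *elite* if its score exceeds $t$. The expected number of elite items is $K$. Each loses at most once. We write $s_i$ for the level of item $i$.

**Upper bound.** Fix $\vartheta>\theta$ and put $y_0=(1-\sigma^2\vartheta)t$. Call a loss *cheap* if an elite item loses to an item with score below $y_0$.

*Step 1: the expected number of cheap losses tends to 0.*

If $\theta=\sqrt\beta/\sigma$, this expectation is at most
$$KD\bar f(\sigma^2\vartheta t)=n^{\beta-\sigma^2\vartheta^2+o(1)}\to0.$$

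If $\theta=\rho$, consider a step at which an item $j$ beats an elite item $i$. Condition on the mechanism's randomness, the outcomes up to and including this step, and all scores except $X_j$. Item $j$ has won all its comparisons. Its conditional density is therefore proportional to $\phi(y)f(y-X_i)$ times a nondecreasing function of $y$.

Thus $X_j$ stochastically dominates a standard normal $Y$ conditioned on $Y+\sigma Z>X_i$. The centered normal $Y-\rho(Y+\sigma Z)$ has variance $1-\rho$ and is independent of $Y+\sigma Z$. So the conditional probability that $X_j<y_0$ is at most
$$\bar\Phi\Big(\frac{\rho t-y_0}{\sqrt{1-\rho}}\Big)=\bar\Phi\Big(\frac{\sigma^2(\vartheta-\rho)t}{\sqrt{1-\rho}}\Big)=o(1).$$
Summing over steps bounds the expected number of cheap losses by $K\cdot o(1)$.

*Step 2: the run can be simulated from one number per elite item.*

Given the scores, let each elite item have an independent exponential *clock* $\tau_i$ of rate $\mu_i=(s_i/K)^\vartheta$. A simulator is told the set of elite items, their clocks, and the scores of all other items. It runs the mechanism and answers its comparisons as follows.

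* Between two non-elite items, it uses the true probabilities.
* Between two elite items, it flips a fair coin.
* An elite item always beats a score below $y_0$.
* Suppose elite $i$ meets a score $y\in[y_0,t)$. Put $v=t-y$, $p=\bar f(v)$ and $\gamma=v/(\sigma^2\vartheta t)\in(0,1]$. Draw a fresh $V\ge0$ with $\mathbb Ee^{-\mu V}=(1-p)^{\mu^\gamma}$ for all $\mu\ge0$. Subtract $V$ from $i$'s clock, and let $i$ lose if the clock runs out.

Such a $V$ exists. It is a positive stable variable for $\gamma<1$ [10, XIII.6] and a constant for $\gamma=1$. By memorylessness, given all scores and past outcomes, $i$ loses this comparison with probability $1-(1-p)^w$, where $w=\mu_i^\gamma\le1$.

With probability $1-o(1)$, every elite item has $\Delta=X_i-t\le t^{-3/4}$. Fix such scores. By (1), both $\ln w$ and $\ln(\bar f(v+\Delta)/p)$ equal $-v\Delta/\sigma^2+O(\Delta)$. The true probability of losing is therefore $(1+o(1))pw$. The simulated probability satisfies
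$$pw\le1-(1-p)^w\le pw\cdot\min\Big\{\frac1w,\frac1{1-p}\Big\}.$$
If $v\le\sqrt t$ then $w\to1$, and otherwise $p\to0$. So the two probabilities have ratio $1+o(1)$, uniformly. The same holds for comparisons between elite items.

Couple the real and simulated runs maximally, one step at a time. The chance that they ever differ is at most the expected sum, along the real run, of the differences between the two loss probabilities. This is at most
$$\mathbb E[\text{number of cheap losses}]+o(1)\,\mathbb E[\text{number of elite losses}].$$
After averaging over the scores, this is $o(1)$ by Step 1.

*Step 3: the best use of the clocks is to sort them.*

Given the set of elite items, their levels are independent, identically distributed, and independent of the other scores. The likelihood of the initial clocks is $\prod_i\mu_ie^{-\mu_i\tau_i}$.

Suppose $\tau_i\ge\tau_{i'}$. Swapping the two levels maps configurations in which $i'$ is best to configurations in which $i$ is best, and it does not decrease the likelihood. So the posterior probability of being best is ordered by the clocks. No simulator does better than listing the elite items in decreasing order of $\tau_i$.

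The elite levels converge to the points $\xi_i<K$. Hence
$$\limsup_n\Pr(R\le j)\le e^{-K}+\Pr\big(\xi_1<K,\ \#\{i:\xi_i<K,\ E_i\xi_i^{-\vartheta}\ge E_1\xi_1^{-\vartheta}\}\le j\big).$$
Let $K\to\infty$ and then $\vartheta\downarrow\theta$.

**The mechanism.** Fix $0<\theta'<\theta$ and choose $k$ with $a_k=(1-\sigma^2\theta'+o(1))L$. Since $\theta'<\rho$, Lemma 6.2 applies to all scores within distance 2 of $L$. With $q=q_k$ and $q_*=q(t_1)$, it gives
$$q_*=n^{-\sigma^2\theta'^2+o(1)},\qquad q(t_s)=q_*s^{\theta'+o(1)}\quad\text{uniformly for }|t_s-t_1|\le1.\tag{8}$$
Choose $\beta'$ with
$$\sigma^2\theta'^2<\beta'<\min\{\beta,\ 1-(1-\sigma^2\theta')^2\}.$$
This is possible because $\theta'<\sqrt\beta/\sigma$ and $\theta'(1+\sigma^2)<2$. Take $T=\lfloor n^{\beta'}\rfloor$. The latency constraint holds, $Tq_*\to\infty$, and $mT\le n^{1-\Omega(1)}$.

With probability $1-o(1)$, the blocks of the elite items feed distinct ladders, each at least $\sqrt{T/q_*}$ places from the end. Condition on the places and scores of the elite items. The other items feeding these ladders number $o(n)$, so up to $o(1)$ in total variation they are unconditioned normals.

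With probability $1-o(1)$ they all have scores below $(1-\Omega(1))L$. Each elite item therefore wins its block and its first ladder comparison with probability $1-o(1)$. After that it meets independent champions and loses to each with probability $q(X_i)$.

Let $N_i$ be the number of ladder wins of item $i$. By (8), and since $\sqrt{T/q_*}\gg1/q_*$, the elite pairs $(s_i,q_*N_i)$ converge jointly to the pairs $(\xi_i,E_i\xi_i^{-\theta'})$ with $\xi_i<K$.

For fixed $z>0$, (8) also bounds the expected number of non-elite items with $q_*N_i\ge z$ by
$$\int_K^\infty e^{-zs^{\theta'/2}/2}\,ds+n\exp\big(-ze^{\theta'L/2}/2\big).$$
The second term accounts for scores below $t_1-1$. The bound vanishes as $n\to\infty$ and then $K\to\infty$. Since $E_1\xi_1^{-\theta'}>0$ and ties have probability zero in the limit, letting $z\to0$ gives $R\to R_{\theta'}$ in distribution.

Letting $\theta'\uparrow\theta$ slowly gives $R\to R_\theta$. The assertion about the MRR follows from (5). □

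### 6.6 Proof of Theorem 5.4

Use the preceding mechanism with $\theta'$ fixed. For fixed integers $J$ and $A$, promote the first $J$ items to a playoff with $P=\lceil A/q_*\rceil$ and $Q=A^2$. The surplus is bounded and $P=o(T)$, so both constraints hold for large $n$. The reserve has $o(n)$ items, so the best item is promoted with limiting probability $\Pr(R_{\theta'}\le J)$.

Ignore withdrawals for a moment. By (8), the number of playoff losses of the best item is asymptotically Poisson with mean $A\xi_1^{\theta'}$. That of any other promoted item asymptotically dominates a Poisson variable with mean $A\xi_2^{\theta'}$. As $A\to\infty$, with probability tending to 1 the best item has fewer than $Q$ losses and strictly fewer than every other promoted item. It is then listed first.

Thus $\liminf_n\mathrm{MRR}^*(D,B)\ge\Pr(R_{\theta'}\le J)$ for every $J$. Let $J\to\infty$. □

## 7. RELATED WORK

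The model, the four goals and the metric come from [7]. That paper obtains a multiplicative rank approximation with a bounded average number of comparisons per item, with no limit on repeated losses. It also shows that closely matched opponents are the most informative per comparison. Our results show that lopsided matches are preferable when losses are limited.

The closest work on optimal brackets is by Maurer [14]. He proved that balanced knockout plans are the most effective ones for certain preference matrices, including the case of one strong player among equals. I. Adler et al. [1] bound winning probabilities for Bradley–Terry players paired at random in each round, and they conjecture that the balanced format is best among such formats. Our noise model and schedules differ, so we do not address that conjecture.

Ryvkin and Ortmann [15] study the probability of selecting the best of randomly drawn players in three standard formats. Ben-Naim, Redner and Vazquez [4] find scaling laws for the winner's rank under a constant upset probability. Baek et al. [3] study the recursion behind (2). These papers evaluate particular formats. We know of no earlier determination of the optimum over all adaptive schedules for normal scores and normal noise, with or without a latency constraint.

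Noisy maximum finding with repeated matches, including its cost in rounds, goes back to Feige et al. [9] and M. Adler et al. [2]. Falahatgar et al. [8] find an $\epsilon$-maximum with $O(n/\epsilon^2)$ comparisons at constant confidence. At the gap $\epsilon\asymp1/L$ between our two best items, that worst-case guarantee is $O(n\log n)$. Theorem 5.4 uses the distributional assumptions to succeed with $n+\omega(1)$ comparisons. Goldberger and Rudi [11] give an optimal top-$k$ procedure for a different limit, in which the error probability vanishes. Heckel et al. [12] show that parametric assumptions give at most logarithmic gains in active ranking when winning probabilities are bounded away from zero. Our gains come from probabilities that tend to zero.

We borrow several ideas. Representing elimination matches by exponential lifetimes is due to Kaminsky, Luks and Nelson [13] in the Bradley–Terry setting. Bounding one experiment by simulating it from another follows Blackwell [6]. Judging a candidate by its run of successes is standard for bandits with infinitely many arms [5]. Normal noise requires two further ingredients, the stable clock decrements and the bound on cheap losses in Section 6.5.

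## 8. CONCLUSIONS

For normal scores and normal noise, latency governs how accurately a fair mechanism with $n-1$ comparisons can locate the best item. A fixed bracket with one layer of ladders matches every adaptive schedule, to leading order in the exponent under the hypotheses of Theorem 5.2, and in limiting distribution under those of Theorem 5.3.

The tail of the noise matters. Lemma 6.3 holds for any increasing $f$ with values in $(0,1)$. For the logistic function, $-\psi'/\psi$ is bounded, so one may take $\Lambda=0$ with a constant $\delta$. The MRR without surplus is then $e^{-\Omega(\sqrt{\ln n})}$ at every latency. The two noise models offered in [7] therefore give different answers to our question.

We have not run experiments, and the error terms may decay slowly. We leave open the exact optimum for a fixed positive surplus at polynomial latency, the transition just above $D=\log_2n$, and the case in which items arrive over time.
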